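\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Third-Order Optimal Lattices for Fast Fading Channels of Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite constellations over the fast fading channel with no power constraint and with channel state information at the receiver. Vituri and Feder found the optimal normalized log density at block length $n$ and fixed error probability up to $O(\ln(n)/n)$, and conjectured that the next term is $\ln(n)/2n$. For i.i.d.\ fading with $E|\ln H|^3<\infty$ we prove this conjecture, and we confine the coefficient of $1/n$ to an explicit interval whose length is Euler's constant. The lower end of the interval is attained by rescaling a single sequence of lattices, which depends neither on the fading law nor on the error probability. This follows from a result on individual fading realizations: the error probability of the faded lattice equals that of a Poisson constellation of the same density, to within $e^{-n^{1/5}}$. For every large $n$ this holds for all realizations whose log-gains have mean absolute deviation at most $n^{1/200}$. When $n$ is a large power of two it holds for all realizations with nonzero gains. The lattices are obtained by a probabilistic argument.
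\end{abstract}

\section{Introduction}
In a fast fading channel every transmitted symbol is scaled by its own random gain before Gaussian noise is added. The receiver can usually measure the gains, and we assume that it has perfect channel state information (CSI). The designer of the code knows less, and often does not know even the distribution of the gains.

Poltyrev \cite{Poltyrev} separated coding from shaping by removing the power constraint. A code is then an infinite constellation (IC), typically a lattice, and the role of the rate is played by the normalized log density (NLD). Dispersion analysis \cite{PPV} asks for the largest NLD $\delta^*(n,\epsilon)$ that is possible in dimension $n$ with error probability $\epsilon$. Without fading, Ingber, Zamir and Feder \cite{IZF} determined it up to $O(1/n)$. For fast fading with a regular distribution, Vituri and Feder \cite{VF} proved that
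\begin{equation}\label{eq_VF}
\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+O\left(\frac{\ln n}{n}\right),
\end{equation}
where, for gain $H$ and noise variance $\sigma^2$,
\begin{equation}\label{eq_cap}
\delta^*=E\left\{\frac12\ln\frac{H^2}{2\pi e\sigma^2}\right\},\qquad V=\frac12+\Var(\ln H).
\end{equation}
They conjectured that the remainder is $\frac{\ln n}{2n}+O(\frac1n)$. Extensions of \eqref{eq_VF} to lattices, to fading with memory and to multiple antennas are studied in \cite{Thesis}. The constellation of \cite{VF} is selected by averaging over the fading, so it depends on the fading law.

In this paper we improve \eqref{eq_VF} in two ways, assuming only $E|\ln H|^3<\infty$. First, we prove the conjecture and determine $n\delta^*(n,\epsilon)$ to within $\gE+o(1)$ nats, where $\gE=0.577\ldots$ is Euler's constant. Second, and this is the main point, we reach this accuracy with \emph{one} lattice in each dimension, of which only the scale is adapted to the channel. The lattice performs as random coding does at each fading realization separately, subject to a mild bound on the spread of the gains. In some dimensions, including all large powers of two, no such bound is needed. There the lattice is within $\gE+o(1)$ nats per block of every IC under every fading process with nonzero gains, at an additive cost of $2e^{-n^{1/5}}$ in error probability.

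For the direct part we lift a random linear code through a base lattice that has no short primal or dual vectors after fading. We show that the result fails at a given realization with probability at most $\exp(-cn^{1.22})$. This is small enough for a union bound over an $n$-dimensional family of realizations. For the converse part we evaluate the sphere packing bound of \cite{VF} to one more order.

Section \ref{sec_def} sets up the model, and Section \ref{sec_rel} describes the closest earlier work. Section \ref{sec_main} states and proves the results. Section \ref{sec_complex} treats the complex channel, and Section \ref{sec_sum} concludes.

\section{Basic Definitions}\label{sec_def}
\subsection{Notation}
We write $\phi$ and $Q$ for the standard normal density and tail, $V_n$ for the volume of the unit ball of $\R^n$, and $\B_v$ for the ball of \emph{volume} $v$ centered at the origin. The dual of a lattice $L$ is $L^*$. The notation $f=\Omega(g)$ means that $f\ge cg$ for some $c>0$ and all large $n$. Implied constants and thresholds on $n$ are absolute, except in statements about i.i.d.\ fading, where they may depend on the fading law and on $\epsilon$.

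\subsection{Channel Model}
The channel is
\begin{equation}
\mathbf{y}=\bH\mathbf{x}+\bz,\qquad \bH=\diag(H_1,\dots,H_n),
\end{equation}
where $\bz\sim N(0,\sigma^2I_n)$ and $\mathbf x,\bH,\bz$ are independent. The gains are nonzero and known to the receiver, so we take them to be positive. In \emph{fast fading} they are i.i.d.\ copies of a random variable $H$. The regular distributions of \cite{VF} have $E\{H^2\}=1$ and a density of order $h^{\alpha-1}$ near zero, with $\alpha>0$. They all satisfy $E|\ln H|^3<\infty$.

\begin{defn}
(Arithmetic dimension): The dimension $n$ is called arithmetic if some totally real number field $K$ of degree $n$ has root discriminant $d_K^{1/n}\le n^{1/50}$.
\end{defn}

Every large power of two is arithmetic. Indeed, Martinet \cite{Martinet} found a totally real field, of degree a power of two, whose Hilbert $2$-class field tower is infinite. The intermediate fields of the tower are totally real and have the same root discriminant, and their degrees include all large powers of two.

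\begin{defn}
(Admitted realizations): If $n$ is arithmetic, $\mathcal H_n$ is the set of all positive diagonal $n\times n$ matrices. Otherwise it is the set of those satisfying
\begin{equation}\label{eq_spread}
\frac1n\sum_{i=1}^n\Big|\ln H_i-\frac1n\ln\det\bH\Big|\le n^{1/200}.
\end{equation}
\end{defn}

The left side of \eqref{eq_spread} is at most $\frac2n\sum_i|\ln H_i|$. So for fast fading with $E|\ln H|^3<\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq_admit}
\Pr\{\bH\notin\mathcal H_n\}=O(1/n).
\end{equation}

\subsection{Infinite Constellations}
We use the definitions of \cite{VF}. Let $\mathrm{Cb}(a)=(-a/2,a/2)^n$. An IC is a countable set $S\subset\R^n$ whose density $\gamma=\limsup_{a\to\infty}|S\cap\mathrm{Cb}(a)|/a^n$ is positive and finite. Its NLD is $\delta=\frac1n\ln\gamma$. Let $W_{\bH}(s)$ be the Voronoi cell of $\bH s$ in $\bH S$. The error probability of maximum likelihood (ML) decoding is $P_e(S)=E\{P_e(S|\bH)\}$, where
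\begin{equation}
P_e(S|\bH)=\limsup_{a\to\infty}\frac1{|S\cap\mathrm{Cb}(a)|}\sum_{s\in S\cap\mathrm{Cb}(a)}\Pr\{\bH s+\bz\notin W_{\bH}(s)\,|\,\bH\}.
\end{equation}
We denote by $\delta^*(n,\epsilon)$ the supremum of the NLDs of ICs with $P_e(S)\le\epsilon$.

If $\Lambda$ is a lattice of covolume one, then $e^{-\delta}\Lambda$ has NLD $\delta$, and we put
\begin{equation}
\delta(\Lambda,\epsilon)=\sup\{\delta:\ P_e(e^{-\delta}\Lambda)\le\epsilon\}.
\end{equation}
All points of a lattice have the same error probability, so our direct results hold also for the maximal error probability.

\section{Relation to Random Coding and to Universal Lattice Codes}\label{sec_rel}
Two benchmarks are expressed through the random variable
\begin{equation}
\Xi=\ln\frac{V_n\|\bz\|^n}{\det\bH}.
\end{equation}
The first is the sphere packing bound
\begin{equation}
P_e^{\rm SB}(\delta|\bH)=\Pr\{\Xi>-n\delta\,|\,\bH\}.
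\end{equation}
The second is the exact error probability of random coding. If the competing codewords form a Poisson process of density $e^{n\delta}$, as in \cite{AB}, the number of them that beat the transmitted one is Poisson with mean $e^{n\delta+\Xi}$. The error probability is therefore
\begin{equation}\label{eq_RC}
P_e^{\rm RC}(\delta|\bH)=E\left\{1-\exp\left(-e^{n\delta+\Xi}\right)\Big|\,\bH\right\}=\Pr\{\Xi+U>-n\delta\,|\,\bH\}.
\end{equation}
Here $U$ is an independent Gumbel variable, with $\Pr\{U\le x\}=\exp(-e^{-x})$ and $E\{U\}=\gE$. We omit $\bH$ from the notation after averaging over it. For the power constrained channel without fading, Euler's constant is known to be the gap between random coding and cone packing; see Taricco \cite{Taricco} and the references there. Edgeworth expansions were used to bound constant terms by Moulin \cite{Moulin}.

Random lattices have approximately Poisson statistics \cite{Rogers,Schmidt}, and lattices lifted from random linear codes obey averaging bounds \cite{Loeliger}. Ordentlich \cite{Ordentlich} bounds the error probability of a random lattice through the volume of the intersection of its Voronoi cell with a ball, and we work with the same function. Such results can be applied to one realization or to one fading law, but they do not control all realizations together. If a lattice has nonzero vectors with $\prod_i|x_i|$ arbitrarily small, as every sublattice of $\mathbb Z^n$ does, then fading of determinant one can make its Voronoi cell arbitrarily thin.

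Number field lattices avoid this problem \cite{BVRB}. Luzzi and Vehkalahti \cite{LV} used class field towers to obtain lattices that serve a wide class of fading laws, with a constant gap to capacity per symbol, that is, a loss of order $n$ nats per block. Campello, Ling and Belfiore \cite{CLB} achieved the capacity of compound channels with a channel matrix of fixed size, and of ergodic channels whose law is known. We take the use of towers from \cite{LV}. From \cite{CLB} we take the idea of absorbing ill-conditioned realizations by units and then quantizing those that remain. The new ingredient is the concentration estimate of Lemmas \ref{lem_subspace} and \ref{lem_ball}. Lemma \ref{lem_subspace} is similar in spirit to the hypercontractive inequalities of \cite{EKL}, but it is proved directly.

\section{Main Result}\label{sec_main}
\begin{thm}\label{thm_main}
There is a sequence of lattices $\Lambda_n\subset\R^n$ of covolume one with the following property. Fix any fast fading law with $E|\ln H|^3<\infty$, any $\sigma>0$ and any $0<\epsilon<1$. With $\delta^*$ and $V$ as in \eqref{eq_cap}, let
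\begin{align}
\bar\delta_n&=\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+\frac{\ln n}{2n}+\frac{c(\epsilon)}n,\\
c(\epsilon)&=\frac12\ln(\pi e)+\frac{\frac12+\mu_3}{6V}\left(Q^{-1}(\epsilon)^2-1\right),
\end{align}
where $\mu_3=E\{(\ln H-E\ln H)^3\}$. Then, as $n\to\infty$,
\begin{equation}\label{eq_main}
\bar\delta_n-\frac{\gE}n+o\left(\frac1n\right)=\delta(\Lambda_n,\epsilon)\le\delta^*(n,\epsilon)\le\bar\delta_n+o\left(\frac1n\right).
\end{equation}
\end{thm}

In particular the remainder in \eqref{eq_VF} is $\frac{\ln n}{2n}+O(\frac1n)$. The lattices come from the next theorem, in which no fading law appears.

\begin{thm}\label{thm_universal}
For every large $n$ there is a lattice $\Lambda_n\subset\R^n$ of covolume one such that
\begin{equation}\label{eq_universal}
\left|P_e(e^{-\delta}\Lambda_n|\bH)-P_e^{\rm RC}(\delta|\bH)\right|\le e^{-n^{1/5}}
\end{equation}
for all $\delta\in\R$, all $\sigma>0$ and all $\bH\in\mathcal H_n$.
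\end{thm}

\begin{cor}\label{cor_arbitrary}
Let $n$ be large, and let the positive gains $H_1,\dots,H_n$ have an arbitrary joint distribution. If $S$ is any IC with NLD $\delta$, and $\delta'=\delta-(\gE+n^{-1/3})/n$, then
\begin{equation}
P_e(e^{-\delta'}\Lambda_n)\le P_e(S)+2e^{-n^{1/5}}+\Pr\{\bH\notin\mathcal H_n\}.
\end{equation}
The last term is zero when $n$ is arithmetic.
\end{cor}

\subsection{The Sphere Packing Bound}
The following bound is due to \cite{VF}. We give a short proof, because we need it for each realization and for arbitrary fading.

\begin{lem}\label{lem_SB}
(Sphere packing): Every IC $S$ with NLD $\delta$ satisfies $P_e(S|\bH)\ge P_e^{\rm SB}(\delta|\bH)$ for every $\bH$.
\end{lem}
\begin{IEEEproof}
Fix $\bH$. Let $v=e^{-n\delta}\det\bH$, and let $f_0$ be the value of the noise density on the boundary of $\B_v$. The density is at least $f_0$ inside $\B_v$ and at most $f_0$ outside. Hence every set $C$ of finite volume satisfies
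\[
\Pr\{\bz\in C\}\le\Pr\{\bz\in\B_v\}+f_0\,(\Vol(C)-v).
\]
Intersect each cell $W_{\bH}(s)$, $s\in S\cap\mathrm{Cb}(a)$, with the ball of radius $R$ around $\bH s$. These sets overlap in measure zero, and they lie in a box of volume $\prod_i(aH_i+2R)$. Along a sequence $a\to\infty$ that realizes the density of $S$, their average volume is thus at most $v+o(1)$. Averaging the displayed inequality gives
\[
1-P_e(S|\bH)\le\Pr\{\bz\in\B_v\}+\Pr\{\|\bz\|>R\}.
\]
Now let $R\to\infty$.
\end{IEEEproof}

\subsection{Proof of Converse Part}
Both benchmarks are evaluated by one lemma.

\begin{lem}\label{lem_normal}
(Refined normal approximation): In the setting of Theorem \ref{thm_main}, for each fixed $s\in\R$, both $P_e^{\rm SB}\left(\bar\delta_n+\frac sn\right)$ and $P_e^{\rm RC}\left(\bar\delta_n+\frac{s-\gE}n\right)$ equal
\begin{equation}
\epsilon+\frac{s\,\phi(Q^{-1}(\epsilon))}{\sqrt{nV}}+o\left(\frac1{\sqrt n}\right).
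\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app_normal}.
\end{IEEEproof}

Fix $s>0$. The function $P_e^{\rm SB}$ is increasing. By Lemmas \ref{lem_SB} and \ref{lem_normal}, for large $n$ every IC with NLD at least $\bar\delta_n+s/n$ has error probability above $\epsilon$. Since $s$ is arbitrary, the last inequality of \eqref{eq_main} follows.

\subsection{Random Subspace Bound}
Let $p$ be prime. Write $\chi_\xi(y)=e^{2\pi\im\,\xi\cdot y/p}$ for the characters of $\F_p^n$, and $\hat f(\xi)=p^{-n}\sum_yf(y)\overline{\chi_\xi(y)}$. The next lemma controls the factorial moments of the number of codewords of a random linear code that lie in a set $B$.

\begin{lem}\label{lem_subspace}
(Random subspace): Let $0<\beta\le1$ and $\eta=p^{-\beta n}$, and let $b$ satisfy $nb\le\eta$ and $p^{-n}\le\eta b$. Let $B$ be a random subset of $\F_p^n$, with a translation invariant law, such that:
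\begin{itemize}
\item[(A1)] $\Pr\{y\in B,\ y'\in B\}\le\eta b$ for all $y\ne y'$;
\item[(A2)] $E|\hat1_B(\xi)-b1_{\{\xi=0\}}|\le\eta b$ for all $\xi$;
\item[(A3)] for each realization of $B$ there is a function $\omega\ge1_B$ with $\hat\omega(0)\le nb$ and $|\hat\omega(\xi)|\le\eta b$ for all $\xi\ne0$.
\end{itemize}
For $j\ge1$ define
\[
F(y_1,\dots,y_j)=1_{\{y_1,\dots,y_j\text{ distinct}\}}\Pr\{y_1,\dots,y_j\in B\}-b^j.
\]
Let $A$ be a uniformly random $n\times k$ matrix over $\F_p$, and let $Y_j=\sum F(Au_1,\dots,Au_j)$, summed over ordered tuples of distinct $u_1,\dots,u_j\in\F_p^k$. If $m$ is even and $2\le m\le\beta n/(2j^2)$, then
\begin{equation}\label{eq_moment}
\left(E\{Y_j^m\}\right)^{1/m}\le6j^3w^j\eta^{\beta/(8j)},\qquad w=\max(1,np^kb).
\end{equation}
\end{lem}

\begin{IEEEproof}
Put $\bar b=nb$. By (A3) we always have $|B|\le\bar bp^n$. We expand the moment and sort its terms by the number of linear relations among the codewords involved.

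\emph{Step 1: Expansion.} We have $E\{Y_j^m\}=\sum_uI(u)$, where $u=(u_{l,i})_{l\le m,\,i\le j}$ runs over arrays with distinct entries in each row, and $I(u)=E\prod_lF(Au_{l,1},\dots,Au_{l,j})$. A common translation of its arguments does not change $F$. Taking independent uniform $x_1,\dots,x_m\in\F_p^n$, we may therefore write
\[
I(u)=E\prod_{l=1}^mF(y_{l,1},\dots,y_{l,j}),\qquad y_{l,i}=x_l+Au_{l,i}.
\]
Equivalently, $y_{l,i}=\Phi\theta_{l,i}$. Here $\theta_{l,i}=(e_l,u_{l,i})\in\F_p^{m+k}$, the $e_l$ are the standard basis of $\F_p^m$, and $\Phi:\F_p^{m+k}\to\F_p^n$ is a uniformly random linear map. Let
\[
\mathcal R=\Big\{c\in\F_p^{mj}:\ \sum_{l,i}c_{l,i}\theta_{l,i}=0\Big\},\qquad d=\dim\mathcal R<mj.
\]
There are at most $p^{mjd}$ subspaces of dimension $d$. Given $\mathcal R$, each of the $k$ coordinates of the array $u$ is a vector of $\mathcal R^\perp$. So the number of arrays with a given $d$ is at most
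\begin{equation}\label{eq_count}
p^{mjd}\,p^{k(mj-d)}.
\end{equation}

\emph{Step 2: A bound for few relations.} The function $\Pr\{y_1,\dots,y_j\in B\}-b^j$ has Fourier coefficients
\[
E\prod_i\hat1_B(\xi_i)-\prod_ib1_{\{\xi_i=0\}}.
\]
Replacing one factor at a time and using (A2), we see that their modulus is at most $j\eta\bar b^j$. Removing the tuples with a repeated entry changes each coefficient by at most $\binom j2p^{-n}\bar b^{j-1}\le\binom j2\eta\bar b^j$. Hence $|\hat F|\le j^2\eta\bar b^j$ everywhere.

The expectation $E\prod_{l,i}\chi_{\xi_{l,i}}(\Phi\theta_{l,i})$ is one if each of the $n$ coordinates of the array $\xi$ lies in $\mathcal R$, and zero otherwise. There are $p^{nd}$ such arrays. Expanding each factor $F$ in characters gives
\begin{equation}\label{eq_few}
|I(u)|\le p^{nd}\left(j^2\eta\bar b^j\right)^m.
\end{equation}

\emph{Step 3: A bound for many relations.} Reveal the rows of $y$ in order. In row $l$ choose a set $\mathcal I$ of $r_l$ indices whose vectors $\theta_{l,i}$ form a basis for that row modulo the span of the earlier rows. Given the earlier rows, the points $y_{l,i}$, $i\in\mathcal I$, are independent and uniform. Also $\sum_l(j-r_l)=d$. We claim that
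\begin{equation}\label{eq_row}
E\big\{|F(y_{l,1},\dots,y_{l,j})|\ \big|\ \text{earlier rows}\big\}\le
\begin{cases}2\bar b^{j},&r_l=j,\\ 3\eta\bar b^{r_l},&r_l<j.\end{cases}
\end{equation}
The first case follows from $|B|\le\bar bp^n$.

In the second case $b^j\le\eta\bar b^{r_l}$. So it is enough to show that, for an independent $B$, the points of the row are distinct and all in $B$ with probability at most $2\eta\bar b^{r_l}$. Take $i_0\notin\mathcal I$. Then
\[
y_{l,i_0}=s+\sum_{i\in\mathcal I}c_iy_{l,i},
\]
where $s$ is determined by the earlier rows. Comparing $e_l$-coordinates in the corresponding relation among the vectors $\theta$ shows that $\sum_ic_i=1$.

Suppose that exactly one $c_i$ is nonzero. It then equals one. If $s=0$, the points are not distinct. If $s\ne0$, then (A1) bounds the probability by $\bar b^{r_l-1}\eta b$.

Suppose instead that two of the coefficients, $c$ and $c'$, are nonzero, and call their points $y$ and $y'$. Fix $B$ and the other $r_l-2$ free points, which lie in $B$ with probability at most $\bar b^{r_l-2}$. For any $s'\in\F_p^n$,
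\begin{align*}
E_{y,y'}\{1_B(y)\,\omega(y')\,1_B(s'+cy+c'y')\}
&=\sum_\xi\chi_\xi(s')\,\hat1_B(\xi)\,\hat1_B(-c\xi)\,\hat\omega(-c'\xi)\\
&\le\bar b^3+\eta b\sum_\xi|\hat1_B(\xi)|^2\le2\eta\bar b^2,
\end{align*}
by (A3), the Cauchy--Schwarz inequality and Parseval's identity. Since $\omega\ge1_B$, this proves \eqref{eq_row}.

At least $d/j$ rows have $r_l<j$. Multiplying the bounds \eqref{eq_row} gives
\begin{equation}\label{eq_many}
|I(u)|\le3^m\,\bar b^{mj-d}\,\eta^{d/j}.
\end{equation}

\emph{Step 4: Summation.} If $d\le\beta m/4$, we use \eqref{eq_count}, \eqref{eq_few} and $mj\le n$. The arrays with this $d$ contribute at most
\[
p^{2nd}(j^2\eta w^j)^m\le(j^2w^j\eta^{1/2})^m.
\]
If $d>\beta m/4$, we use \eqref{eq_count}, \eqref{eq_many} and $p^{mj}\le\eta^{-1/(2j)}$. The contribution is at most
\[
3^mw^{mj}\eta^{d/(2j)}\le(3w^j\eta^{\beta/(8j)})^m.
\]
There are at most $mj\le(2j)^m$ values of $d$, and \eqref{eq_moment} follows.
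\end{IEEEproof}

\subsection{Construction of the Lattice}
Fix a prime $p\in[n^{0.03},2n^{0.03}]$ and set
\begin{equation}\label{eq_param}
T=n^{1/5},\quad\beta=n^{-0.06},\quad k=\lfloor n/2\rfloor,\quad M=p^k,\quad\lambda=p^{k/n}.
\end{equation}
For a lattice $L$ of covolume one, define a coarse lattice $L_c=\lambda L$, of covolume $M$, and a fine lattice $L_f=(\lambda/p)L$. A basis of $L$ identifies $L_f/L_c$ with $\F_p^n$.

\begin{defn}
(Balanced lattice): A lattice $L\subset\R^n$ of covolume one is balanced if all nonzero vectors of $L$ and of $L^*$ have length at least $n^{0.49}$.
\end{defn}

\begin{lem}\label{lem_ball}
(Dithered ball): Let $n$ be large, let $L$ be balanced, and let $e^{-2T}\le v\le2T$. If $t$ is uniform on $\R^n/L_c$, then the random set
\[
B=\{y\in L_f/L_c:\ t+y\in\B_v+L_c\}
\]
satisfies the assumptions of Lemma \ref{lem_subspace} with $b=v/M$.
\end{lem}
\begin{IEEEproof}
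See Appendix \ref{app_ball}.
\end{IEEEproof}

\begin{lem}\label{lem_base}
(Base lattice): For every large $n$ there are a lattice $L_0$ of covolume one and a set $\mathcal G$ of positive diagonal matrices of determinant one such that:
\begin{enumerate}
\item $\bG L_0$ is balanced for every $\bG\in\mathcal G$;
\item the vectors $(\ln G_1,\dots,\ln G_n)$, $\bG\in\mathcal G$, lie in a union of at most $n^n$ axis-parallel cubes of side $n^2$;
\item for every $\bH\in\mathcal H_n$ of determinant one there is $\bG\in\mathcal G$ such that $\bH\Lambda$ and $\bG\Lambda$ are isometric for every lattice $\Lambda$ with $pL_0\subset\Lambda\subset L_0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app_base}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_universal}]
For a lattice $L$ of covolume one with Voronoi cell $W$ at the origin, let $g_L(v)=\Vol(W\cap\B_v)$. This is the fraction of space covered by $L+\B_v$. The function $g_L$ is nondecreasing, $1$-Lipschitz and at most $\min(1,v)$. Since $W$ is convex, $g_L(v)/v$ is nonincreasing. We will find a lattice all of whose faded versions have $g$ close to $1-e^{-v}$.

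\emph{Step 1: Choice of the code.} Let $\rho=e^{-6T}$ and $J=\lceil20T\rceil$. Divide the cubes of Lemma \ref{lem_base} into equal cubes of side between $\rho/2$ and $\rho$. Form $\mathcal G_0\subset\mathcal G$ by choosing one matrix for each small cube that is met. Let $\mathcal V$ be a grid in $[e^{-2T},2T]$ with spacing between $\rho/2$ and $\rho$, containing the endpoints. The number of triples $(\bG,v,j)\in\mathcal G_0\times\mathcal V\times\{1,\dots,J\}$ is $\exp(O(n^{1.2}))$.

Fix a basis of $L_0$, and use its image as the basis of each $\bG L_0$. Draw one random matrix $A$. For each triple, apply Lemmas \ref{lem_ball} and \ref{lem_subspace} with $L=\bG L_0$, taking for $m$ the largest even integer not exceeding $\beta n/(2J^2)$. Then
\[
m=\Omega(n^{0.54}),\qquad 6j^3w^j\le\exp(O(n^{0.2}\ln n)),\qquad \eta^{\beta/(8j)}\le\exp(-\Omega(n^{0.68})).
\]
By Markov's inequality,
\begin{equation}
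\Pr\{|Y_j|>\rho\}\le\rho^{-m}E\{Y_j^m\}\le\exp(-\Omega(n^{1.22})).
\end{equation}
The probability that $A$ is not injective is at most $p^{k-n}$. By the union bound, for large $n$ some injective $A$ has $|Y_j|\le\rho$ for all the triples. Fix such an $A$. Let $\Lambda=\Lambda_n$ consist of the points of $(\lambda/p)L_0$ whose class modulo $\lambda L_0$ lies in the image of $A$. Its covolume is $M/p^k=1$.

\emph{Step 2: Covered fraction on the grid.} Let $\bG\in\mathcal G_0$ and $v\in\mathcal V$, and let $t$ and $B$ be as in Lemma \ref{lem_ball}. Let $N$ be the number of $u\in\F_p^k$ with $Au\in B$. Then $g_{\bG\Lambda}(v)=\Pr\{N\ge1\}$. Since $A$ is injective,
\[
j!\,E\binom Nj=Y_j+M(M-1)\cdots(M-j+1)\,b^j.
\]
For $j\le J$ this differs from $v^j$ by at most $\rho+j^2v^j/M\le2\rho$. Bonferroni's inequality and Taylor's theorem give
\[
\Big|1_{\{N\ge1\}}-\sum_{j=1}^{J-1}(-1)^{j-1}\binom Nj\Big|\le\binom NJ,\qquad
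\Big|1-e^{-v}-\sum_{j=1}^{J-1}(-1)^{j-1}\frac{v^j}{j!}\Big|\le\frac{v^J}{J!}.
\]
As $v^J/J!\le(ev/J)^J\le e^{-20T}$, we get $|g_{\bG\Lambda}(v)-(1-e^{-v})|\le5\rho$.

\emph{Step 3: All matrices and all volumes.} Any $\bG\in\mathcal G$ equals $\mathbf D\bG_0$, with $\bG_0\in\mathcal G_0$ and $\mathbf D$ diagonal with entries in $[e^{-\rho},e^\rho]$. The number $g_{\bG\Lambda}(v)$ is the fraction of space covered by $\bG_0\Lambda+\mathbf D^{-1}\B_v$. It therefore lies between $g_{\bG_0\Lambda}(ve^{-n\rho})$ and $g_{\bG_0\Lambda}(ve^{n\rho})$. Now let $\bH\in\mathcal H_n$ have determinant one. The Lipschitz property and part 3 of Lemma \ref{lem_base}, applied to $(p/\lambda)\Lambda$, give
\begin{equation}\label{eq_middle}
|g_{\bH\Lambda}(v)-(1-e^{-v})|\le7\rho+2T(e^{n\rho}-1)\le e^{-4T},\qquad e^{-2T}\le v\le2T.
\end{equation}
Outside this range we use monotonicity and \eqref{eq_middle} at the endpoints. For $v\le e^{-2T}$, both $g_{\bH\Lambda}(v)/v$ and $(1-e^{-v})/v$ lie in $[1-2e^{-2T},1]$. For $v\ge2T$, both $g_{\bH\Lambda}(v)$ and $1-e^{-v}$ lie in that interval. Hence
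\begin{equation}\label{eq_relative}
\left|\frac{g_{\bH\Lambda}(v)}v-\frac{1-e^{-v}}v\right|\le e^{-T}\qquad\text{for all }v>0.
\end{equation}

\emph{Step 4: Error probability.} Let $W$ be the Voronoi cell of $\bH\Lambda$. If $\bz'$ is uniform on $\B_v$, then $V_n\|\bz'\|^n$ is uniform on $[0,v]$, and \eqref{eq_relative} reads
\[
\left|\Pr\{\bz'\in W\}-E\exp(-V_n\|\bz'\|^n)\right|\le e^{-T}.
\]
A white Gaussian law is a mixture of uniform laws on centered balls, so this holds also for white Gaussian $\bz'$ of any variance. For general $\delta$ and $\bH\in\mathcal H_n$, apply it to the matrix $(\det\bH)^{-1/n}\bH$ and the noise $\bz'=e^\delta(\det\bH)^{-1/n}\bz$. The result is \eqref{eq_universal}.
\end{IEEEproof}

\subsection{Proof of Direct Part}
Under the assumptions of Theorem \ref{thm_main}, averaging \eqref{eq_universal} and using \eqref{eq_admit} gives
\[
\sup_\delta\left|P_e(e^{-\delta}\Lambda_n)-P_e^{\rm RC}(\delta)\right|=O(1/n).
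\]
Fix $s>0$ and let $n$ be large. By Lemma \ref{lem_normal}, $P_e(e^{-\delta}\Lambda_n)<\epsilon$ at $\delta=\bar\delta_n-(\gE+s)/n$. Since $P_e^{\rm RC}$ is increasing, we also have $P_e(e^{-\delta}\Lambda_n)>\epsilon$ for all $\delta\ge\bar\delta_n-(\gE-s)/n$. This gives the equality in \eqref{eq_main} and completes the proof of Theorem \ref{thm_main}.

For arbitrary fading there is no normal approximation, so we compare the two benchmarks at each realization.

\begin{lem}\label{lem_shift}
(Euler shift): For large $n$ and all $\delta$, $\sigma$ and $\bH$,
\[
P_e^{\rm RC}\Big(\delta-\frac{\gE+n^{-1/3}}n\,\Big|\,\bH\Big)\le P_e^{\rm SB}(\delta|\bH)+e^{-n^{1/5}}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app_shift}.
\end{IEEEproof}

Theorem \ref{thm_universal} and Lemmas \ref{lem_shift} and \ref{lem_SB} give $P_e(e^{-\delta'}\Lambda_n|\bH)\le P_e(S|\bH)+2e^{-n^{1/5}}$ for each $\bH\in\mathcal H_n$. Averaging over $\bH$ proves Corollary \ref{cor_arbitrary}.

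\section{Extension to the Complex Model}\label{sec_complex}
Now let the inputs and the nonzero gains be complex, and let the noise components be $CN(0,\sigma^2)$. The NLD of an IC in $\mathbb C^n=\R^{2n}$ is normalized per complex dimension, and we mark the corresponding quantities by a subscript $c$.

\begin{thm}
Let the gains be i.i.d.\ with $E\big|\ln|H|\big|^3<\infty$, and fix $0<\epsilon<1$. Put
\[
\delta_c^*=E\left\{\ln\frac{|H|^2}{\pi e\sigma^2}\right\},\qquad V_c=1+\Var(\ln|H|^2),
\]
and let $\mu_{3,c}$ be the third central moment of $\ln|H|^2$. Then \eqref{eq_main} holds for $\delta_c(\Lambda_{2n},\epsilon)$ and $\delta_c^*(n,\epsilon)$, with $\bar\delta_n$ replaced by
\[
\delta_c^*-\sqrt{\frac{V_c}n}\,Q^{-1}(\epsilon)+\frac{\ln(2\pi en)}{2n}+\frac{1+\mu_{3,c}}{6nV_c}\left(Q^{-1}(\epsilon)^2-1\right).
\]
\end{thm}
\begin{IEEEproof}
Removing the phases of the gains is an isometry that preserves the noise law. What remains is a real channel of dimension $2n$ and noise variance $\sigma^2/2$, in which each gain $|H_i|$ occurs twice. Lemma \ref{lem_SB} and Theorem \ref{thm_universal} hold for each realization, so they apply, and \eqref{eq_admit} holds by the same argument as before.

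Appendix \ref{app_normal} applies with $\nu=n$ and with $\ln|H_i|^2$ in place of $\ln H_i$. The variable $\Xi$ now has mean $-n\delta_c^*-\frac12\ln(2\pi en)+O(1/n)$, variance $nV_c+O(1)$ and third cumulant $-n(1+\mu_{3,c})+O(1)$. The converse and direct parts are then unchanged.
\end{IEEEproof}

\section{Summary}\label{sec_sum}
For fast fading with $E|\ln H|^3<\infty$ and CSI at the receiver, the third-order term of the optimal NLD is $\frac{\ln n}{2n}$. One sequence of lattices attains it for all such laws, and is within $\gE+o(1)$ nats per block of the optimum. In large arithmetic dimensions the lattice matches the random coding error probability, to within $e^{-n^{1/5}}$, at every realization with nonzero gains. In the other large dimensions we proved this under condition \eqref{eq_spread}. We have not located the constant term of $n\delta^*(n,\epsilon)$ inside its interval. The results assume ML decoding and very large $n$, and we made no attempt to optimize the exponents.

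\appendices

\section{Proof of the Refined Normal Approximation Lemma}\label{app_normal}
Let $\nu=n/2$. The variable $X=\|\bz\|^2/2\sigma^2$ has the Gamma distribution of shape $\nu$, and
\[
\Xi=\nu\ln(2\pi\sigma^2)-\ln\Gamma(\nu+1)+\nu\ln X-\sum_i\ln H_i.
\]
The characteristic function of $\nu\ln X$ is $\Gamma(\nu+\im\nu t)/\Gamma(\nu)$. With $\psi=\Gamma'/\Gamma$, its first three cumulants are
\[
\nu\psi(\nu)=\nu\ln\nu-\tfrac12+O(1/\nu),\quad\nu^2\psi'(\nu)=\nu+O(1),\quad\nu^3\psi''(\nu)=-\nu+O(1).
\]
The fourth derivative of the logarithm of this characteristic function is bounded by $\nu^4\psi'''(\nu)=O(\nu)$. The product formula for $\Gamma$, restricted to the factors with $l\le\nu$, gives
\begin{equation}\label{eq_cf}
\left|\frac{\Gamma(\nu+\im\nu t)}{\Gamma(\nu)}\right|=\prod_{l\ge0}\left(1+\frac{\nu^2t^2}{(\nu+l)^2}\right)^{-1/2}\le\left(1+\frac{t^2}4\right)^{-\nu/2}.
\end{equation}

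Let $\tau\in\{0,1\}$. By Stirling's formula the mean of $\Xi+\tau U$ is
\[
m_\tau=-n\delta^*-\tfrac12\ln(\pi en)+\tau\gE+O(1/n).
\]
Let $f_n$ be the characteristic function of $(\Xi+\tau U-m_\tau)/\sqrt{nV}$, and put $\kappa=-(\frac12+\mu_3)/(6V^{3/2})$. We expand the factors of $\ln H_i$ to third order, which the moment assumption allows, and the factor of $U$ to second order. Uniformly in $|t|\le n^{1/10}$, this gives
\[
\ln f_n(t)=-\frac{t^2}2+\frac{\kappa(\im t)^3}{\sqrt n}+o\left(\frac{|t|^3}{\sqrt n}\right)+O\left(\frac{t^2+t^4}n\right).
\]
In this range, $f_n$ therefore differs from $\tilde f_n(t)=e^{-t^2/2}(1+\kappa(\im t)^3/\sqrt n)$ by at most
\[
e^{-t^2/2}\left[o\left(\frac{|t|^3}{\sqrt n}\right)+O\left(\frac{t^2+t^8}n\right)\right].
\]
By \eqref{eq_cf}, the integral of $(|f_n|+|\tilde f_n|)/|t|$ over $|t|>n^{1/10}$ is at most $\exp(-\Omega(n^{1/5}))$. Thus $\int|f_n-\tilde f_n|\,dt/|t|=o(n^{-1/2})$. By Esseen's smoothing inequality \cite[Sec.~XVI.3]{Feller}, this integral divided by $\pi$ bounds the uniform distance between the corresponding distribution functions. So, uniformly in $x$,
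\[
\Pr\{\Xi+\tau U>m_\tau+x\sqrt{nV}\}=Q(x)+\frac{\kappa(x^2-1)\phi(x)}{\sqrt n}+o\left(\frac1{\sqrt n}\right).
\]
With $q=Q^{-1}(\epsilon)$, the threshold $-n\bar\delta_n-s+\tau\gE$ corresponds to
\[
x=q+\frac{\kappa(q^2-1)}{\sqrt n}-\frac s{\sqrt{nV}}+O(n^{-3/2}).
\]
Expanding around $q$ proves the lemma, with $\tau=0$ for $P_e^{\rm SB}$ and $\tau=1$ for $P_e^{\rm RC}$.\hfill\IEEEQEDclosed

\section{Proof of the Dithered Ball Lemma}\label{app_ball}
Translation invariance is clear. The inequalities $nb\le\eta$ and $p^{-n}\le\eta b$ hold for large $n$ by \eqref{eq_param}. Since $\eta=\exp(-n^{0.94}\ln p)$, any quantity bounded by $\exp(-\Omega(n^{0.95}))$ is eventually smaller than $\eta^2/n$. We call such quantities \emph{negligible}.

Let $r$ be the radius of $\B_v$. By Stirling's formula $r^2/n\to1/(2\pi e)$ uniformly in the given range of $v$, so $\sqrt n/5\le r\le\sqrt n/4$. Both $\lambda$ and $p/\lambda$ are of order $n^{0.015}$. As $L$ is balanced, for large $n$:
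\begin{itemize}
\item nonzero vectors of $L_c$ and of $L_f^*$ have length at least $10\sqrt n$;
\item nonzero vectors of $L_f$ and of $L_c^*$ have squared length $\Omega(n^{0.95})$.
\end{itemize}
In particular the translates of $\B_v$ by $L_c$ are disjoint.

\subsection{Condition (A1)}
For $y\ne y'$,
\[
\Pr\{y,y'\in B\}=\frac1M\sum_{x\in y'-y+L_c}\Vol(\B_v\cap(\B_v-x)).
\]
At most one $x$ in the sum has $\|x\|\le2r$, and it is a nonzero vector of $L_f$. The corresponding intersection lies in a ball of radius $\sqrt{r^2-\|x\|^2/4}$. So the probability is at most $b\exp(-n\|x\|^2/8r^2)\le b\exp(-2\|x\|^2)\le\eta b$.

\subsection{Fourier Coefficients}
The characters of $L_f/L_c$ are $y\mapsto e^{2\pi\im\langle\xi,y\rangle}$, $\xi\in L_c^*/L_f^*$. For a function $f$ on $\R^n$ let $\tilde f(\zeta)=\int f(x)e^{-2\pi\im\langle\zeta,x\rangle}dx$ and $f_t(y)=\sum_{x\in L_c}f(t+y+x)$. Expanding the periodization in a Fourier series gives
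\begin{equation}\label{eq_alias}
\hat f_t(\xi)=\frac1M\sum_{\zeta\in\xi+L_f^*}\tilde f(\zeta)e^{2\pi\im\langle\zeta,t\rangle}.
\end{equation}
This holds in $L^2(dt)$ for $f=1_{\B_v}$, and for every $t$ when $f$ is Gaussian.

Put $R=5\sqrt n$. The points of a coset $\xi+L_f^*$ are at least $2R$ apart. So at most one has norm below $R$. If it is nonzero we call it the \emph{near point}; it lies in $L_c^*$, so its squared norm is $\Omega(n^{0.95})$. By comparing volumes, for each $l\ge0$ at most $(3\cdot2^l)^n$ points of the coset have norm in $[2^lR,2^{l+1}R)$. We call these the \emph{far points}.

\subsection{Condition (A2)}
By \eqref{eq_alias} and Parseval's identity,
\[
E|\hat1_B(\xi)-b1_{\{\xi=0\}}|^2=b^2\sum_{0\ne\zeta\in\xi+L_f^*}\frac{|\tilde1_{\B_v}(\zeta)|^2}{v^2}.
\]
It suffices to show that the sum is negligible. With $\nu=n/2$ and $x=2\pi r\|\zeta\|$,
\[
\tilde1_{\B_v}(\zeta)=(r/\|\zeta\|)^\nu J_\nu(x)=v\,\Gamma(\nu+1)(2/x)^\nu J_\nu(x)=v\prod_{l\ge1}\left(1-x^2/j_{\nu,l}^2\right).
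\]
Here $j_{\nu,l}$ are the positive zeros of the Bessel function $J_\nu$. We use the classical facts $|J_\nu|\le1$, $j_{\nu,1}>\nu$ and $\sum_lj_{\nu,l}^{-2}=1/(4\nu+4)$ \cite{Watson}. We also use Landau's bound $|J_\nu(x)|\le x^{-1/3}$, valid for all $\nu,x>0$ \cite{Landau}.

Consider the near point. If $x\le\nu$, the product lies between $0$ and $\exp(-x^2/(4\nu+4))=\exp(-\Omega(\|\zeta\|^2))$. If $x>\nu$, its modulus is at most $\Gamma(\nu+1)(2/\nu)^\nu=\exp(-\Omega(n))$. Both are negligible. The far points contribute at most
\[
\frac1{v^2}\sum_{l\ge0}(3\cdot2^l)^n\left(\frac r{2^lR}\right)^n(2\pi r2^lR)^{-2/3}\le3e^{4T}\left(\frac3{20}\right)^n,
\]
which is negligible as well.

\subsection{Condition (A3)}
Take $\omega=f_t$ with $f(x)=\exp\left(\frac n2(1-\|x\|^2/r^2)\right)\ge1_{\B_v}(x)$. Then
\[
\tilde f(0)=(2\pi er^2/n)^{n/2}=(1+o(1))\sqrt{\pi n}\,v,\qquad
\frac{\tilde f(\zeta)}{\tilde f(0)}=e^{-2\pi^2r^2\|\zeta\|^2/n}\le e^{-\|\zeta\|^2/2}.
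\]
The ratio is negligible at the near point. Its sum over the far points is at most $\sum_{l\ge0}(3\cdot2^l)^ne^{-12\cdot4^ln}$, which is also negligible. By \eqref{eq_alias}, for every $t$ we have $\hat\omega(0)\le nb$ and $|\hat\omega(\xi)|\le\eta b$ for $\xi\ne0$.\hfill\IEEEQEDclosed

\section{Proof of the Base Lattice Lemma}\label{app_base}
\subsection{Non-Arithmetic Dimensions}
Let $\mathcal G$ consist of the matrices of determinant one in $\mathcal H_n$. Parts 2 and 3 are immediate, and $\mathcal G$ is closed under inversion.

Let $C$ be the centered ball of radius $n^{0.49}$, and let $s=n^{1/200}+1$. For $\bG\in\mathcal G$ we have $\bG^{-1}C\subset\diag(e^{m_i})\,C$, where $m_i=\lceil-\ln G_i\rceil$. These integers satisfy $\sum_im_i\le n$ and $\sum_i|m_i|\le ns$. The number of such integer vectors is at most
\[
e^n\Big(\sum_{m\in\mathbb Z}e^{-|m|/s}\Big)^n\le(e(1+2s))^n.
\]
Since $\Vol(C)\le(\sqrt{2\pi e}\,n^{-0.01})^n$, the union $\mathcal E$ of the corresponding ellipsoids satisfies
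\[
\Vol(\mathcal E)\le\left(e^2(1+2s)\sqrt{2\pi e}\,n^{-0.01}\right)^n\to0.
\]

Siegel's theorem \cite{Siegel} states that a Haar random lattice of covolume one has, on average, $\Vol(\mathcal E)$ nonzero points in $\mathcal E$. Its dual has the same distribution. So for large $n$ there is an $L_0$ such that neither $L_0$ nor $L_0^*$ has a nonzero point in $\mathcal E$. As $(\bG L_0)^*=\bG^{-1}L_0^*$, part 1 follows.

\subsection{Arithmetic Dimensions}
Let $K$ be totally real of degree $n$ and root discriminant $D\le n^{1/50}$. Let $\mathcal O$ be its ring of integers and $\iota=(\iota_1,\dots,\iota_n)$ its real embeddings. We use standard facts from \cite{Neukirch}. The lattice $\iota(\mathcal O)$ has covolume $D^{n/2}$. Its dual is the image of the inverse different, whose nonzero elements have norm at least $D^{-n}$ in absolute value. Put $L_0=D^{-1/2}\iota(\mathcal O)$.

If $\bG$ is diagonal with determinant one, the inequality of arithmetic and geometric means gives $\|\bG\iota(x)\|\ge\sqrt n\,|N_{K/\mathbb Q}(x)|^{1/n}$. So all nonzero vectors of $\bG L_0$ and of its dual have length at least $\sqrt{n/D}\ge n^{0.49}$. Part 1 thus holds for any choice of $\mathcal G$.

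Let $\mathcal U$ be the group of units congruent to $1$ modulo $p\mathcal O$. Its index in the unit group is at most $p^n$. If $u\in\mathcal U$ and $x\in\mathcal O$, then $ux-x\in p\mathcal O$. Hence $\diag(\iota(u))$ maps every lattice between $pL_0$ and $L_0$ onto itself.

The number of nonzero ideals of norm at most $D^{n/2}$ is at most $D^n\zeta_K(2)\le D^n\zeta(2)^n\le(2D)^n$, where $\zeta_K$ is the Dedekind zeta function. So the nonzero $x\in\mathcal O$ with $|N_{K/\mathbb Q}(x)|\le D^{n/2}$ form at most $(2pD)^n\le n^n$ orbits under $\mathcal U$. Fix one representative of each orbit.

Now let $\bH$ be positive diagonal with determinant one. By Minkowski's convex body theorem, some nonzero $x\in\mathcal O$ has $H_i|\iota_i(x)|\le D^{1/2}$ for all $i$. The product of these $n$ numbers is $|N_{K/\mathbb Q}(x)|\ge1$. Therefore $|N_{K/\mathbb Q}(x)|\le D^{n/2}$, and each of the numbers is at least $D^{-(n-1)/2}$. Write $x=ux_0$ with $u\in\mathcal U$ and $x_0$ a representative, and set
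\[
\bG=\bH\diag(|\iota_1(u)|,\dots,|\iota_n(u)|).
\]
Let $\mathcal G$ be the set of matrices obtained in this way. They have determinant one. For $pL_0\subset\Lambda\subset L_0$, the lattice $\bH\Lambda=\bH\diag(\iota(u))\Lambda$ differs from $\bG\Lambda$ only by signs of coordinates, which proves part 3. Finally,
\[
-\tfrac{n-1}2\ln D\le\ln G_i+\ln|\iota_i(x_0)|\le\tfrac12\ln D.
\]
So each representative accounts for one cube, of side $\frac n2\ln D\le n^2$, which proves part 2.\hfill\IEEEQEDclosed

\section{Proof of the Euler Shift Lemma}\label{app_shift}
Let $\alpha=n^{-1/3}$, and let $\nu$ and $X$ be as in Appendix \ref{app_normal}. Given $\bH$, the variable $\Xi$ is a translate of $\nu\ln(X/\nu)$. The latter has the log-concave density $f(x)\propto\exp(x-\nu e^{x/\nu})$. Writing $\bar F$ for its tail function, we must show that for all real $t$
\begin{equation}\label{eq_shift}
E\{\bar F(t+\gE+\alpha-U)\}\le\bar F(t)+e^{-n^{1/5}}.
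\end{equation}

The tail of a log-concave density is log-concave. So the hazard rate $h=h(t)=f(t)/\bar F(t)$ is nondecreasing, and $\bar F(t+s)\le\bar F(t)e^{-hs}$ for all real $s$. For $h\le1/2$,
\[
\ln E\{e^{hU}\}=\ln\Gamma(1-h)=\gE h+\sum_{l\ge2}\frac{\zeta(l)h^l}l\le\gE h+2h^2.
\]
When $h(t)\le\alpha/2$, the left side of \eqref{eq_shift} is therefore at most $\bar F(t)e^{2h^2-\alpha h}\le\bar F(t)$.

Put $t_1=\alpha\nu/16$. On $[t_1,2t_1]$ we have $-(\ln f)'\le e^{\alpha/8}-1\le\alpha/4$. Since $\alpha t_1\to\infty$, for large $n$
\[
\frac1{h(t_1)}\ge\int_0^{t_1}e^{-\alpha s/4}ds\ge\frac2\alpha.
\]
This proves \eqref{eq_shift} for $t\le t_1$. For $t>t_1$ the left side is at most its value at $t_1$, and hence at most
\[
\bar F(t_1)\le\Pr\{X>\nu(1+\alpha/16)\}\le\exp(-\Omega(n^{1/3})),
\]
by the Chernoff bound. This is below $e^{-n^{1/5}}$ for large $n$.\hfill\IEEEQEDclosed

\end{document}
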